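\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{con}[lemma]{Conjecture}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\rad}{\mathsf{rad}}

\title{On the Unconditional Hardness of Training\\ Deep Neural Networks Discretely}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{discrete neural network training (D-NNT)}, every parameter of a network must be picked from an explicit finite list, and the question is whether some choice meets a target loss. Doron-Arad's main theorem on this problem states that D-NNT is not in NP, even in dimension one and with weights in $\{0,1,-1\}$, provided that the constructive univariate radical conjecture holds and NP $\not\subseteq$ BPP.

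We prove the same conclusion in about half a page, with neither assumption and without appeal to any earlier hardness result. The hard networks are paths with all weights equal to $1$, and the argument is a direct diagonalization that excludes even exponential time. Independently, we show that the two original assumptions contradict each other, which is a further reason to dispense with them.
\end{abstract}

\section{Introduction}

Fitting a neural network to data is NP-hard already for very small architectures \citep{BR88}. If the parameters come from finite lists and the depth is bounded, the task is also in NP, as one can guess the parameters and evaluate the network. For unbounded depth this reasoning fails, because the intermediate values may become too long to write down.

The main theorem of \citet[Theorem~1.1]{DA24} asserts that depth does take the discrete problem outside NP. Its proof goes through arithmetic circuits and rests on two unproved assumptions. This suggests two questions. (i) Does the conclusion have a direct, elementary proof? (ii) What role do the assumptions play? We answer both, after recalling the problem as it is defined in that paper.

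\subsection{Neural Network Training (NNT)}

Only scalar inputs and outputs are needed here, so we specialize the definition to that case.

\paragraph{Input:} An instance of D-NNT has a directed acyclic graph $(V,E)$ with a source $s$ and an output vertex $t$. Each vertex $v\neq s$ carries an activation function $\sigma^v:\mathbb{R}\to\mathbb{R}$, and each edge $e$ carries finite, explicitly listed sets $W_e$ of weights and $B_e$ of biases. The instance also specifies a dataset $\cD$ of pairs $(x,y)$, a threshold $\gamma$, and a loss function $\cL$ that vanishes exactly when its two arguments are equal. The activations and the loss may be any functions computable in polynomial time.

\paragraph{The Model:} A choice $\theta$ of $w_e\in W_e$ and $b_e\in B_e$ for all edges determines the values
\[
z^s(x)=x,\qquad z^v(x)=\sigma^v\Big(\sum_{e=(u,v)\in E}\big(w_e\, z^u(x)+b_e\big)\Big),\qquad f_\theta(x)=z^t(x).
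\]

\paragraph{Objective:} The answer is YES when $\sum_{(x,y)\in\cD}\cL(f_\theta(x),y)\le\gamma$ for some choice $\theta$.

\subsection{Our Results}

\paragraph{Hardness of NNT on Deep Networks:} The theorem of \citet{DA24} says that if the constructive univariate radical conjecture holds and NP $\not\subseteq$ BPP, then D-NNT $\notin$ NP, even with one-dimensional input and output and weights in $\{0,1,-1\}$. The following answer to question (i) contains that statement.

\begin{theorem}\label{thm:main}
\textnormal{D-NNT} $\notin$ \textnormal{EXP}, and in particular \textnormal{D-NNT} $\notin$ \textnormal{NP}. This holds even when the network is a path, the input and output have dimension $1$, all weights are $1$, all biases are $0$, there is one data point, the loss is the square loss, and only two fixed activation functions are used.
\end{theorem}

The idea is that an activation function may spend time polynomial in the length of its argument, and depth can make the argument very long. After $n$ neurons that each square the length, the output neuron has time to simulate $2^{2^n}$ steps of the $n$-th Turing machine and contradict its answer.

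\paragraph{The Original Assumptions:} Our answer to question (ii) is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:radical}
The constructive univariate radical conjecture implies \textnormal{NP} $\subseteq$ \textnormal{BPP}.
\end{theorem}

So the two assumptions cannot hold together. Formally, this is a second proof of the conditional theorem, valid under any restriction on the activation functions. That proof is vacuous, however, and the actual lower bound is Theorem~\ref{thm:main}.

\subsection{Discussion}

\paragraph{Activation Functions:} The running time of an activation function is measured in the length of its argument. The construction of \citet{DA24} uses the same convention, since its activations act on numbers with exponentially many digits. Like those activations, ours are designed for the proof, and we claim nothing about standard ones such as ReLU. Each of our two activations is easy on its own: with them and the square loss, D-NNT is in NP at every fixed depth.

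\paragraph{Handling Large Numbers:} Our hidden neurons square the length of a number, whereas a multiplication only doubles it. Suppose instead that all data and parameters are integers, the loss is fixed, and the activations come from a fixed finite family of integer-valued functions that increase length by at most a constant factor. Then all values have exponential length, and exhaustive search puts the problem in EXP. Excluding such a variant from NP unconditionally would therefore prove NP $\neq$ EXP.

\subsection{Previous Work}

\citet{DA24} reduces from PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer \citep{ABKM09}. The reduction simulates each gate by neurons, and then invokes the conditional lower bound for PosSLP of \citet{BJ24}. The last step infers non-membership in NP from the hardness of checking a proposed choice of parameters. That step leaves open the possibility of certificates of another kind. Our proof excludes all verifiers.

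\citet{DAM26} study a related training problem whose parameters are rationals of polynomial length. They prove \#P-hardness for every nonlinear rational polynomial activation, so that problem is outside NP unless the polynomial hierarchy collapses. They too simulate circuits, and they rely on the \#P-hardness of computing a given bit of a circuit's output \citep{ABKM09}. Their activations are much more natural than ours, and Theorem~\ref{thm:main} does not subsume their result.

Our tools are classical. The diagonal argument is the one behind the time hierarchy theorem of \citet{HS65}. The hidden activation is a form of the length-multiplying (``smash'') function associated with the characterization of polynomial time by \citet{Cob65}. What we add is that a path of neurons can supply the time for this argument. Theorem~\ref{thm:radical} is obtained by appending an identity test to the roots-of-unity reduction of \citet{Pla77,Pla84}, a variant of which also underlies \citet{BJ24}.

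\paragraph{Organization:} Section~\ref{sec:prel} fixes notation, and Section~\ref{sec:main} contains the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:radical}, which is independent of it, proves Theorem~\ref{thm:radical}.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notations} For real $a\geq 1$ put $\lambda(a)=\lfloor\log_2 a\rfloor$, and for $a<1$ put $\lambda(a)=0$. The string of $n$ ones is written $1^n$.

\paragraph{Complexity} EXP is the class of languages decidable in deterministic time $2^{\poly(n)}$. Trying all certificates shows that NP $\subseteq$ EXP. BPP is the class of languages decidable in randomized polynomial time with error at most $1/3$.

Let $M_0,M_1,\ldots$ be the following list of deterministic Turing machines. Write $n$ in binary, delete everything up to and including the first $0$, and read the rest as the transition table of $M_n$. If this fails, $M_n$ rejects at once. Every machine occurs infinitely often in the list, and $L$ steps of $M_n$ on input $1^n$ can be simulated in time $\poly(n+L)$.

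\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

We use one activation function to lengthen a number and another to run a machine.

\begin{definition}\label{def:act}
For $a\in\mathbb{R}$, let $L=\lambda(a)$ and $m=\lambda(\lambda(L))$, and set
\[
g(a)=2^{L^2},\qquad
\delta(a)=\begin{cases}1&\text{if $M_m$ accepts $1^m$ within $L$ steps,}\\ 0&\text{otherwise.}\end{cases}
\]
\end{definition}

Both functions are computable in polynomial time. Indeed, if $a$ is written with $\ell$ digits, then $m\le L=O(\ell)$. The binary expansion of $g(a)$ is a one followed by $L^2$ zeros, and the simulation that defines $\delta(a)$ takes time $\poly(m+L)$.

\begin{lemma}\label{lem:path}
From $1^n$ one can construct in polynomial time a \textnormal{D-NNT} instance $I_n$, of the form described in Theorem~\ref{thm:main}, that is a \textnormal{YES} instance exactly when $M_n$ does not accept $1^n$ within $2^{2^n}$ steps.
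\end{lemma}

\begin{proof}
Take the path $s=h_0\to h_1\to\cdots\to h_n\to t$, with $W_e=\{1\}$ and $B_e=\{0\}$ on every edge. Use the activation $g$ at $h_1,\ldots,h_n$ and the activation $\delta$ at $t$. Let $\cD=\{(4,0)\}$, $\cL(a,b)=(a-b)^2$, and $\gamma=0$. Only the length of the path depends on $n$, so the construction takes polynomial time.

There is a single choice of parameters. Since $4=2^{2^{2^0}}$ and $g(2^L)=2^{L^2}$ for every integer $L\ge 0$, induction gives
\[
z^{h_i}(4)=2^{2^{2^i}}\qquad(0\le i\le n).
\]
Thus $\delta$ is evaluated at a number for which $L=2^{2^n}$ and $m=n$. The instance is a YES instance exactly when this evaluation returns $0$, which is the claim.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}:} Suppose that some exponential-time algorithm answers correctly on all the instances $I_n$. Let $M$ be the machine that, on input $1^n$, builds $I_n$ and runs this algorithm on it. It halts within $2^{\poly(n)}$ steps, which is less than $2^{2^n}$ for all large $n$. As $M$ occurs infinitely often in our list, we can choose such an $n$ with $M_n=M$. By Lemma~\ref{lem:path},
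\[
M\text{ accepts }1^n\iff I_n\text{ is a YES instance}\iff M\text{ does not accept }1^n,
\]
a contradiction. Hence D-NNT, even restricted as in the theorem, is not in EXP, and so it is not in NP. \qed

\section{Proof of Theorem~\ref{thm:radical}}\label{sec:radical}

A \emph{straight-line program (SLP)} builds a polynomial in $\mathbb{Z}[x]$ from $1$ and $x$ by additions, subtractions and multiplications of earlier results. Its length is the number of operations. For nonzero $f\in\mathbb{Z}[x]$, the \emph{radical} $\rad(f)$ is obtained by keeping each irreducible factor of $f$ once, and it is determined up to sign.

The constructive univariate radical conjecture was formulated by \citet[Conjecture~1.1]{BJ24} as a variant of a conjecture of \citet{DSS22}. We need only its algorithmic part.

\begin{con}\label{con:radical}
For some $\varepsilon>0$, a randomized polynomial-time algorithm turns any \textnormal{SLP} of length $\ell$ for a nonzero polynomial $f$ into an \textnormal{SLP} for $\rad(f)$, with failure probability $O(\ell^{-1-\varepsilon})$.
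\end{con}

We also use the standard identity test.

\begin{theorem}[\citealp{IM83}]\label{thm:pit}
Whether a given \textnormal{SLP} computes the zero polynomial can be decided in randomized polynomial time, with error probability at most $1/10$.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:radical}:} Consider a CNF formula on $n$ variables in which each clause consists of three literals on distinct variables. Satisfiability of such formulas is NP-complete. Let $p_1,\ldots,p_n$ be the first $n$ primes, so $p_n\le\poly(n)$, and let $Q$ be their product. A complex $Q$-th root of unity $\omega$ of order $r$ defines an assignment: variable $i$ is true if and only if $p_i\mid r$. Every assignment arises in this way, because every divisor of $Q$ occurs as an order.

For a clause $C$, let $q_C$ be the product of the primes of its three variables, and let $d_C$ be the product of the primes of its negated variables. The assignment of $\omega$ violates $C$ exactly when $\gcd(r,q_C)=d_C$. Since $Q$ is squarefree, $\gcd(r,q_C)$ is the order of $\omega^{Q/q_C}$. Let $\Phi_d$ denote the $d$-th cyclotomic polynomial, whose roots are the complex numbers of multiplicative order $d$, and put
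\[
f(x)=\prod_C \Phi_{d_C}\big(x^{Q/q_C}\big).
\]
As $d_C\mid q_C$, all roots of $f$ are $Q$-th roots of unity. By the above, they are exactly those whose assignment violates some clause. Because $f$ is monic, $\rad(f)=\pm\prod_\omega(x-\omega)$, where $\omega$ ranges over the distinct roots of $f$. Therefore the formula is unsatisfiable if and only if
\begin{equation}\label{eq:identity}
\rad(f)^2-(x^Q-1)^2=0.
\end{equation}

SLPs for $f$ and for $x^Q-1$ can be built in polynomial time. Each $d=d_C$ is at most $p_n^3$. The coefficients of $\Phi_d$ have absolute value at most $2^d$, and they can be found in time $\poly(d)$ from the identity $x^d-1=\prod_{e\mid d}\Phi_e$. We generate these coefficients by doubling and adding, obtain the required powers of $x$ by repeated squaring, and apply Horner's rule.

Now assume Conjecture~\ref{con:radical}. Pad the SLP for $f$ with unused operations, if necessary, so that the conjectured algorithm fails with probability at most $1/10$. Run that algorithm, and test \eqref{eq:identity} using Theorem~\ref{thm:pit}. This decides satisfiability in polynomial time with error at most $1/5$, so NP $\subseteq$ BPP. \qed

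\end{document}
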